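# The Self-Checking Bayesian: learning the learning rate from the final posterior when likelihood ratios are bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian posterior can fail when the model is wrong. The usual conditions that exclude this involve the unknown true distribution or the size of the whole model. We show that, for i.i.d. data and uniformly bounded likelihood ratios, overfitting can be bounded by inspecting the observed posterior.

First, a posterior that is very confident about a few small sets is unlikely to have overfitted, even if the sets are chosen after seeing the data. Second, the amount of overfitting equals the learning rate times the average posterior variance of the loss, up to an observable error bar and a sampling term free of model complexity.

This yields a rule for choosing the learning rate from a finite grid that ignores the order of the data and needs no Cesàro averaging. With high probability, its excess risk is at most $1+\epsilon$ times that of the best rate in the grid, plus a multiple of that rate's error bar and a complexity-free remainder. The best rate may exceed the critical one. The proofs rest on a PAC-Bayesian inequality in which the posterior can serve as its own prior.

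## 1 Introduction

**Problem 1: Can a Concentrated Posterior Be Trusted?** Grünwald and Langford (2007) gave misspecified problems in which the posterior keeps favouring bad distributions forever. In their examples it also never settles down. Grünwald (2012), G12 from now on, turned this observation into the Safe Bayesian algorithm, which he describes as estimating the largest learning rate at which the posterior concentrates.

This leaves a basic question. A statistician has one sample, and her posterior on that sample is concentrated. May she conclude that it has not overfitted? Bounds in expectation do not answer this, since the samples on which the posterior looks healthy could be the misleading ones.

**Problem 2: Learning the Best Rate.** The guarantee of G12 compares the algorithm with an upper bound on the risk at rates below a critical value $\eta_{\rm crit}$, and it loses a constant factor. The algorithm also depends on the order of the data, and it outputs a Cesàro average of $n$ posteriors. G12 singles out the need for this average as a main open question. One would like to output one final posterior, and to compete with the actual risk at the best rate.

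**The Self-Checking Bayesian** We treat both problems under the assumptions of G12: i.i.d. data and bounded likelihood ratios. The model, the prior and the true distribution are otherwise arbitrary.

Theorem 1 bounds overfitting in terms of the covering number of the observed credible set. For standard Bayes with a prior that charges all near-optimal sets, it has the following consequence. The limiting probability of being wrong by $\epsilon$ while putting mass $1-\delta$ on $K$ sufficiently small sets is at most $eK\delta^{c\epsilon}$.

Theorem 2 identifies the amount of overfitting on the observed sample, with an error bar computed from two posterior draws. Our main result, Theorem 3, uses it to select the learning rate. The selected posterior competes with every rate in a grid, with leading constant $1+\epsilon$, up to that rate's error bar and a remainder. It always satisfies a high-probability, localized version of the bound of G12. Under the conditions of Corollary 2, its excess risk is asymptotically equal to that of the best rate in the grid. Without the error bar, the rule can fail (Proposition 1).

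Section 2 presents the algorithm and Section 3 the background. Sections 4 and 5 contain the results, and Section 6 discusses related work. Section 7 gives the proofs. They are based on Theorem 4, an order-free counterpart of the extended Zhang inequality of G12.

## 2 Preliminaries; The Algorithm

**Setting** The sample $S=(Z_1,\dots,Z_n)$ is i.i.d. with law $P$. We write $Pf$ for the expectation of $f$ and $P_nf$ for its sample average. The model is $\{p_\theta:\theta\in\Theta\}$, with prior $\Pi$ and loss $\ell_\theta=-\ln p_\theta$, jointly measurable in $(\theta,z)$. The densities may be conditional or unnormalized, so general losses are covered.

As in G12, fix a best-approximating density $q$, possibly in the closure of the model. Put
$$g_\theta=\ln(q/p_\theta),\qquad \Delta(\theta)=Pg_\theta\ge0,\qquad d_{\theta\theta'}=\ell_\theta-\ell_{\theta'}.$$

**Condition on the Model** Throughout, we assume that for some $b\ge1$,
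$$|g_\theta(z)|\le b\quad\text{and}\quad|d_{\theta\theta'}(z)|\le b\qquad\text{for all }\theta,\theta',z.\tag{1}$$
The letters $c,C$ denote positive constants that depend only on $b$. Unnumbered ones may change from line to line.

**Posteriors** For $0<\eta\le1$, the generalized posterior is $\Pi_\eta(d\theta)\propto e^{-\eta nP_n\ell_\theta}\Pi(d\theta)$. Brackets $\langle\cdot\rangle$ denote averages over independent draws from it. Its excess risk and its *generalization gap* are
$$\Delta_\eta=\langle Pg_\theta\rangle,\qquad \Gamma_\eta=\langle(P-P_n)g_\theta\rangle .$$
Both are random and unobserved. The following quantities are observed:
$$D_{\theta\theta'}=\sum_{i=1}^n d_{\theta\theta'}(Z_i)^2,\qquad v_\eta=\tfrac12\langle D_{\theta\theta'}\rangle=\sum_{i=1}^n\operatorname{Var}_{\theta\sim\Pi_\eta}\ell_\theta(Z_i),$$
$$\xi_{\theta\theta'}=|D_{\theta\theta'}-2v_\eta|+\eta\, nP_n|d_{\theta\theta'}|^3+n(P_nd_{\theta\theta'})^2 .$$
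The first term of $\xi$ measures how much the squared distance between two draws fluctuates. It can be much smaller than the squared distance itself. The *error bar* is
$$\mathrm{ERR}_\eta(L)=\frac\eta n\inf_{\lambda>0}\frac{\Lambda_\eta(\lambda)+L}{\lambda},\qquad\text{where }\Lambda_\eta(\lambda)=\ln\langle e^{\lambda\xi_{\theta\theta'}}\rangle .$$

> **Algorithm 1: The Self-Checking Bayesian.**
>
> *Input:* data, model, prior, the bound $b$, a finite grid $\mathcal G\subset(0,1]$, and $\alpha\in(0,1)$.
>
> 1. Set $L=1+\ln\big(2|\mathcal G|\ln(en)/\alpha\big)$.
> 2. With $C_0$ as in Theorem 2, choose $\hat\eta\in\mathcal G$ minimizing
> $$\langle P_n\ell_\theta\rangle+\frac{\eta v_\eta}{n}+C_0\,\mathrm{ERR}_\eta(L).$$
>
> *Output:* $\Pi_{\hat\eta}$.

To second order, $\eta v_\eta$ is twice the sum of the mixability gaps of the final posterior at the $n$ outcomes. The first two terms of the criterion form the Gibbs version of WAIC (Watanabe, 2010).

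## 3 From Unknown to Observable Conditions: Extended Introduction

**The Existing Guarantee** For $0\le u\le n$, G12 defines
$$\eta_{\rm crit}(u)=\sup\{\eta\le1:\ \ln Pe^{-\eta g_\theta}\le u/n\text{ for all }\theta\},$$
$$\mathrm{RED}_n(\eta)=-\frac1\eta\,\mathbf E\ln\int e^{-\eta nP_ng_\theta}\,\Pi(d\theta).$$
For $\eta\le\eta_{\rm crit}(u)/4$, the expected excess risk of the averaged Safe Bayesian is bounded there by a constant times
$$\frac1n\Big(\mathrm{RED}_n(\eta)+\frac{u+O(\ln\ln n)}{\eta}\Big).\tag{2}$$
The proof uses that the $i$-th prediction depends only on earlier outcomes. This is the source of both the ordering and the averaging.

**Our Approach** The final posterior depends on all outcomes, so we need a substitute for that martingale structure. We give each $\theta$ its own sample, slightly biased in its favour. We then add up the posterior mass that each $\theta$ receives from its own sample. The logarithm of this total bounds the overfitting.

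All these samples can be coupled so that they differ in few places. The total can then be bounded from any one of them, and hence from the data at hand.

## 4 First Result: Concentration vs. Overfitting

Call $\Pi_\eta$ *$(K,r,\delta)$-concentrated* if there are $K$ measurable sets, each of diameter at most $r$ in the distance $P_n|d_{\theta\theta'}|$, whose union has posterior mass at least $1-\delta$. The sets may depend on the data in any way.

**Theorem 1.** *Assume (1). Fix $\eta\in(0,1]$, an integer $K\ge1$, $r\ge0$ and $\delta,\alpha\in(0,1)$. With probability at least $1-\alpha$, if $\Pi_\eta$ is $(K,r,\delta)$-concentrated, then*
$$|\Gamma_\eta|\le C\left(\eta r+\eta\,\frac{\ln(eK/\alpha)}{\ln(1/\delta)}+\sqrt{\frac{\ln(eK/\alpha)}n}\right).\tag{3}$$

Neither the prior, nor the size of the model, nor $\eta_{\rm crit}$ appears in (3).

**Corollary 1.** *Assume (1). Let the model, the prior, $P$ and $\eta$ be fixed, with $\Pi(\Delta(\theta)\le a)>0$ for all $a>0$. Then for all $\epsilon>0$, $K$ and $\delta$,*
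$$\limsup_{n\to\infty}\ \Pr\big(\Delta_\eta\ge\epsilon\text{ and }\Pi_\eta\text{ is }(K,c\epsilon/\eta,\delta)\text{-concentrated}\big)\le eK\delta^{c\epsilon/\eta}.$$

*Example 1.* **[The shape of a failing posterior]** Figure 1 of G12 explains inconsistency by a mixture of two bad distributions, and notes that the known examples involve many. Corollary 1 shows that many are necessary. Suppose the excess risk of standard Bayes stays above $\epsilon$. Then, with limiting probability at least $1-\alpha$, covering mass $1-\delta$ takes more than $(\alpha/e)\delta^{-c\epsilon}$ sets of diameter $c\epsilon$.

The next result shows that the middle term of (3) has the right order for $K=\eta=1$. It also shows that Algorithm 1 needs its error bar.

**Proposition 1.** *Let $0<\epsilon\le1/20$ and $\delta\in(0,1)$. For every large enough $n$ there is a finite model, depending on $n$, with $b=1$, $\Pi(\{q\})=1/2$ and $\eta_{\rm crit}(0)\ge8\epsilon$, such that:*

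*(a) With probability at least $\delta^{9\epsilon}/20$, the posterior $\Pi_1$ puts mass at least $1-\delta$ on a single $\theta$ with $\Delta(\theta)=\epsilon$, and $\Gamma_1\ge\epsilon(1-\delta)$.*

*(b) With probability at least $1/150$, minimizing $\langle P_n\ell_\theta\rangle+\eta v_\eta/n$ over any grid containing $1$ selects a posterior with excess risk at least $\epsilon/2$.*

## 5 Main Result and Its Applications

We first identify the generalization gap on the observed sample.

**Theorem 2.** *Assume (1). Fix $\eta\in(0,1]$, $\alpha\in(0,1)$ and $L\ge1+\ln(\ln(en)/\alpha)$. There is a constant $C_0$, depending only on $b$, such that with probability at least $1-\alpha$,*
$$\Big|\Gamma_\eta-\frac{\eta v_\eta}n\Big|\le C_0\left(\mathrm{ERR}_\eta(L)+\sqrt{\frac{\langle Pg_\theta^2\rangle L}{n}}+\frac Ln\right).\tag{4}$$

The last two terms have the form of Bernstein's inequality for one fixed $\theta$. Since $\Delta_\eta=\langle P_n\ell_\theta\rangle+P_n\ln q+\Gamma_\eta$, and $P_n\ln q$ does not depend on $\eta$, inequality (4) lets us compare learning rates.

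To state the main result, put
$$J(\beta)=\int e^{-\beta\Delta(\theta)}\,\Pi(d\theta),\qquad \mathrm{COMP}_n(\eta)=\ln\frac{J(c_1\eta n)}{J(C_1\eta n)},$$
where $c_1\le1/2$ and $C_1\ge1$ depend only on $b$ and are fixed in the proof.

**Theorem 3.** *Assume (1). Fix $u\in[0,n]$ with $\eta_{\rm crit}(u)>0$, and let $L$ and $\hat\eta$ be as in Algorithm 1. With probability at least $1-\alpha$, both of the following hold.*

*(a) For all $\epsilon\in(0,1]$,*
$$\Delta_{\hat\eta}\le\min_{\eta\in\mathcal G}\Big\{(1+\epsilon)\Delta_\eta+3C_0\,\mathrm{ERR}_\eta(L)\Big\}+\frac{C(L+u)}{\epsilon\,\eta_{\rm crit}(u)\,n}.$$

*(b) For all $\eta\in\mathcal G$ with $\eta\le\eta_{\rm crit}(u)/2$,*
$$\Delta_{\hat\eta}\le C\,\frac{\mathrm{COMP}_n(\eta)+u+L}{\eta n}\le\frac{C'}n\Big(\mathrm{RED}_n(\eta)+\frac{2u+L}\eta\Big).$$

In (a), the comparator is the realized excess risk of the posterior on the same $n$ outcomes. The minimum includes rates above $\eta_{\rm crit}$.

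**Corollary 2.** *Consider a sequence of problems satisfying (1), with $b$ fixed, $\eta_{\rm crit}(0)$ bounded away from zero, and $\alpha\to0$. Let $\eta^\circ$ minimize $\Delta_\eta$ over $\mathcal G$. Suppose that $n\Delta_{\eta^\circ}/L\to\infty$ in probability, and that*
$$n\,\mathrm{ERR}_{\eta^\circ}(L)=o_P(\eta^\circ v_{\eta^\circ})+O_P(L).$$
*Then $\Delta_{\hat\eta}/\Delta_{\eta^\circ}\to1$ in probability.*

The condition on the error bar concerns only the best rate. At the other rates the posterior may be multimodal or inconsistent.

*Example 2.* **[When the error bar is small]** Suppose the observed $\Pi_\eta$ is $\nu$-strongly log-concave on a convex subset of a Euclidean space. Suppose also that $\theta\mapsto(\ell_\theta(Z_i))_{i\le n}$ is $G$-Lipschitz in the Euclidean norms. With $\omega^2=2G^2/\nu$, Appendix A shows that
$$n\,\mathrm{ERR}_\eta(L)\le C\eta\Big(\omega\sqrt{v_\eta L}+\omega^2L+\eta\,\langle nP_n|d_{\theta\theta'}|^3\rangle\Big).\tag{5}$$
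Write $p=\eta v_\eta$ for the effective number of parameters. If $G^2\asymp n$ and $\nu\asymp\eta n$, the first two terms contribute $O(\sqrt{pL}+L)$. The third contributes $o(p)$ if $\eta\to0$, or if $\langle P_n|d_{\theta\theta'}|^3\rangle=o(\langle P_nd_{\theta\theta'}^2\rangle)$. In either case $n\,\mathrm{ERR}_\eta(L)=o(p)$ when $p/L\to\infty$.

*Example 3.* **[Removing the Cesàro average]** For the dyadic grid of G12, $L=O(\ln\ln n+\ln(1/\alpha))$. Part (b) then gives a bound of the form (2), with high probability and for a single posterior.

It can also improve on (2). Suppose $u=0$, $\eta\le\eta_{\rm crit}(0)/2$ is fixed, and $J(\beta)\asymp\beta^{-k/2}$, as in a regular $k$-dimensional model. Then $\mathrm{COMP}_n(\eta)$ stays bounded, whereas $\mathrm{RED}_n(\eta)$ grows like $\ln n$.

## 6 Related Work

Consistency theorems under misspecification, such as those of Kleijn and van der Vaart (2006), impose entropy or testing conditions on fixed subsets of the model. Theorem 1 uses the observed credible set. That a clear winner is stable, and that stable choices generalize, are familiar ideas from differential privacy (Dwork and Lei, 2009; Dwork et al., 2015). A related phenomenon is rank verification in exponential families (Hung and Fithian, 2019). Theorem 1 adds arbitrary data-dependent covers and an exponent of the right order.

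Audibert (2004) and Catoni (2007) already gave order-free, rate-adaptive selection procedures for classification. Alquier (2008) treated more general losses, and Zhang (2006) proved localized bounds at a known rate. Theorem 3(b) belongs to this line of work. Catoni's bounds also contain exponential moments of empirical distances, with a coefficient tied to the temperature. In ours the coefficient is free, and the squared distance enters through its deviation from its mean. These two features lead to Theorem 3(a).

The expected generalization gap of a posterior is well understood (Watanabe, 2010; Aminian et al., 2021). For Gaussian data, Bellec and Zhang (2021) control the fluctuations of Stein's risk estimate. Wang and Yang (2026) give finite-sample upper bounds for Gibbs posteriors through singular learning theory. Theorem 2 is two-sided, concerns the observed sample, and needs no Gaussian or analytic structure. Choosing $\eta$ for coverage (Syring and Martin, 2019) is a different goal from ours.

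Theorem 4 has two close predecessors. Grünwald and Mehta (2019) bound risk by a Shtarkov integral over tilted distributions. Nguyen-Cung and Nguyen (2026) write an integral of this kind as an expected number of fixed points, using a threshold coupling like ours. With it they remove the logarithmic factor from uniform stability bounds. They bound the conditional number of fixed points by one constant for all samples. Our extension lets that bound depend on the sample and applies it to posteriors. Data-dependent priors with a worst-case privacy cost appear in Dziugaite and Roy (2018).

Our results have limitations. Condition (1) excludes the unbounded regression models of Grünwald and van Ommen (2017). Our constants are of size $e^{O(b)}$, while those of G12 are polynomial in $b$, and we have not tried to make $C_0$ practical. We make no claim about the cost of computing $\Lambda_\eta$. Finally, we remove averaging by changing the selection criterion, and do not analyse the original criterion without averaging.

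## 7 Proofs

For a function $X$ of posterior draws, write $\Phi[X]=\ln\langle e^X\rangle$. By Jensen's and Hölder's inequalities,
$$\langle X\rangle\le\Phi[X],\qquad \Phi[X_1+\dots+X_k]\le\frac1k\sum_j\Phi[kX_j].$$
For random variables, write $X\preceq Y$ if $\Pr(X>Y+C(1+a))\le e^{-a}$ for all $a\ge0$. This holds whenever $\mathbf Ee^{X-Y}\le1$. A bounded number of such relations can be added, chained and multiplied by constants. Put $\nabla f(z,z')=f(z)-f(z')$.

A *Gibbs system* is a probability space $(T,\pi)$ with jointly measurable functions $e_t(z)$ such that $|e_t-e_{t'}|\le3b$. Its posterior has $\pi$-density
$$w(t,S)=\Big(\int e^{nP_n(e_t-e_{t'})}\,\pi(dt')\Big)^{-1}.$$
One, two or three independent draws from $\Pi_\eta$ form such a system, with $e_t$ the sum of the corresponding functions $\eta\ell_\theta$.

In the next two lemmas, brackets refer to a Gibbs system. The functions $h_t$ and $\varphi_t$ are jointly measurable and do not depend on the sample.

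**Lemma 1.** *Let $|h_t|\le1/4$. For draws $s,t,t'$, put $x=\nabla(h_t-h_s)$, $y=\nabla(e_t-e_{t'})$ and*
$$H_s=n(P-P_n)h_s-2nP_n(h_s-Ph_s)^2,$$
$$A=n\iint\big(x_+y+C|x|y^2\big)\,P_n(dz)\,P(dz').$$
*There is a random variable $\mathcal E\ge0$ with $\mathbf E\,\mathcal E\le1$ that has the following property. For every finite measurable partition $B_0,\dots,B_K$ of $T$, possibly depending on $S$, in which $B_1,\dots,B_K$ have positive mass,*
$$\langle e^{H_s/2}\rangle^2\le\mathcal E\cdot\Big(\langle 1_{\{t\in B_0\}}e^A\rangle+\sum_{j=1}^K\langle e^A\mid t,t'\in B_j\rangle\Big).\tag{6}$$
*In particular, $\langle H_s\rangle\le2\Phi[H_s/2]\preceq\Phi[A]$.*

**Lemma 2.** *Let $0\le\varphi_t\le1$ and $c_0=e^{-6b}/2$. Then*
$$\mathbf E\langle e^{c_0nP\varphi_t-nP_n\varphi_t}\rangle\le1,\qquad \mathbf E\langle e^{nP_n\varphi_t-CnP\varphi_t}\rangle\le1 .$$
*Hence $\langle nP_n\varphi_t\rangle\preceq C\langle nP\varphi_t\rangle$. If $\varphi_t\le c_0/2$, then also*
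$$\Phi[nP\varphi_t]\preceq\Phi[CnP_n\varphi_t],\qquad \Phi[nP_n\varphi_t]\preceq\Phi[CnP\varphi_t].$$

Lemma 1 is proved at the end of this section, and Lemma 2 in Appendix A.

### Proof of Theorem 1

Put $L=\ln(eK/\alpha)$. We may assume $L\le n$, since $|\Gamma_\eta|\le2b$. Apply Lemma 1 with $e_t=\eta\ell_t$ and $h_t=\sigma\tau g_t$, where $\sigma=\pm1$ and $\tau\le1/(4b)$. Then
$$\langle H_s\rangle\ge\sigma\tau n\Gamma_\eta-8b^2\tau^2n,\qquad A\le C_2\tau\eta\, n(P_n+P)|d_{tt'}|\le2bC_2\tau\eta n .$$
With $c$ small, choose
$$\tau=\min\Big\{c\sqrt{L/n},\ \frac{\ln(1/\delta)}{2bC_2\eta n}\Big\},\qquad\delta'=e^{-2bC_2\tau\eta n}\ge\delta .$$

Suppose that $\Pi_\eta$ is $(K,r,\delta)$-concentrated. Make the $K$ sets disjoint, keep those of mass at least $\delta'/K$, and let $B_0$ be the rest of $\Theta$. Then $B_0$ has mass at most $2\delta'$. Since $e^A\le1/\delta'$, its term in (6) is at most $2$.

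For the other terms, put
$$Y=\frac{c_0nP|d_{tt'}|-nP_n|d_{tt'}|}{b},\qquad \mathcal E'=\langle e^Y\rangle .$$
By Lemma 2, $\mathbf E\,\mathcal E'\le1$. For $t,t'\in B_j$ we have $P_n|d_{tt'}|\le r$. Hence $A\le C\tau\eta nr+\gamma Y$, where $\gamma=bC_2\tau\eta/c_0\le1$ by the choice of $c$. Jensen's inequality gives
$$\langle e^A\mid t,t'\in B_j\rangle\le e^{C\tau\eta nr}\big(\mathcal E'K^2/\delta'^2\big)^\gamma .$$
Note that $\gamma\ln(1/\delta')\le C\tau^2n$.

With probability at least $1-\alpha$, the variable $\mathcal E'$ and the two variables $\mathcal E$ for $\sigma=\pm1$ are all at most $3/\alpha$. On this event, (6) yields
$$|\Gamma_\eta|\le C\Big(\tau+\eta r+\frac L{\tau n}\Big).$$
Substituting $\tau$ gives (3). ∎

### Proof of Theorem 2

Write $v=v_\eta$ and $\Lambda=\Lambda_\eta$. We first show that for $\sigma=\pm1$ and $0<\tau\le c$,
$$\sigma\tau(n\Gamma_\eta-\eta v)\preceq C\tau^2n\langle Pg_\theta^2\rangle+\Lambda(C\tau\eta).\tag{7}$$
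Apply Lemma 1 with $e_t=\eta\ell_t$ and $h_t=\sigma\tau g_t$. Bound the quadratic term of $H_s$ by Lemma 2. This gives
$$\sigma\tau n\Gamma_\eta\preceq C\tau^2n\langle Pg_\theta^2\rangle+\Phi[A].$$

Call a function $X$ of the draws, depending on $\tau$, *controlled* if for every fixed $k\ge1$ we have $\Phi[kX]\preceq\Lambda(C_k\tau\eta)$ for all $\tau\le c_k$. The constants here depend only on $b$ and $k$. By Hölder's inequality, anything bounded above by a sum of boundedly many controlled functions is controlled. For (7), it suffices to show that $A-\sigma\tau\eta v$ is controlled.

*Step 1: two controlled functions.* For any two draws, $\tau\eta\xi_{\theta\theta'}$ is controlled by definition. So is
$$\kappa_{\theta\theta'}=\tau\eta^2n(P_n+P)|d_{\theta\theta'}|^3 .$$
Indeed, its empirical part is at most $\tau\eta\xi_{\theta\theta'}$, and Lemma 2 reduces the population part to the empirical part.

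*Step 2: the main term.* Put $\phi=d_{ts}$ and $\psi=d_{tt'}$, so that $x=\sigma\tau\nabla\phi$ and $y=\eta\nabla\psi$. Define
$$\zeta(z)=\int\big(\sigma\nabla\phi(z,z')\big)_+\nabla\psi(z,z')\,P(dz').$$
Young's inequality gives $A\le\tau\eta\, nP_n\zeta+C(\kappa_{ts}+\kappa_{tt'})$. Interchanging $z$ and $z'$ shows that
$$P\zeta=\frac\sigma2\iint\nabla\phi\,\nabla\psi\,dP\,dP=\sigma\big(P(\phi\psi)-P\phi\,P\psi\big).$$
We have $|P\phi\,P\psi|\le\frac12\big((P\phi)^2+(P\psi)^2\big)$. Moreover $(P\phi)^2\le(P_n\phi)^2+2P\phi\,(P-P_n)\phi$, and likewise for $\psi$. Therefore
$$P_n\zeta\le\sigma P_n(\phi\psi)+\tfrac12(P_n\phi)^2+\tfrac12(P_n\psi)^2+(P-P_n)\chi,$$
where $\chi=\sigma\phi\psi-\zeta+\phi\,P\phi+\psi\,P\psi$. Since $2nP_n(\phi\psi)=D_{ts}+D_{tt'}-D_{st'}$, we obtain
$$A-\sigma\tau\eta v\le\tfrac12\tau\eta(\xi_{ts}+\xi_{tt'}+\xi_{st'})+C(\kappa_{ts}+\kappa_{tt'})+X,$$
with $X=\tau\eta\,n(P-P_n)\chi$.

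*Step 3: $X$ is controlled.* The function $\chi$ depends on the triple $(s,t,t')$ and on $P$, but not on the sample. We can therefore apply Lemma 1 a second time, on $T=\Theta^3$, with test function $h=4k\tau\eta\chi$. For $\tau\le c_k$ we have $|h|\le1/4$.

Denote the resulting quantities by $H'$ and $A'$, and put $Q=nP_n(h-Ph)^2$. Then $kX=H'/4+Q/2$, so
$$\Phi[kX]\le\tfrac12\Phi[H'/2]+\tfrac12\Phi[Q]\preceq\tfrac14\Phi[A']+\tfrac12\Phi[Q].$$

The function $A'$ involves three triples, that is, nine draws from $\Pi_\eta$. Let $\mu(z)$ be the sum of $|d_{\theta\theta'}(z)|$ over all pairs among them. For each triple, $|\chi|\le C(\mu^2+P\mu^2)$. So in this application,
$$|x|\le C_k\tau\eta\big(\mu(z)^2+\mu(z')^2+P\mu^2\big),\qquad|y|\le\eta\big(\mu(z)+\mu(z')\big).$$
Use $\mu\le C$, Young's inequality, and $(P\mu^2)^{3/2}\le P\mu^3$. It follows that both $A'$ and $Q$ are at most $C_k\tau\eta^2n(P_n+P)\mu^3$. This is at most a constant times a sum of terms $\kappa_{\theta\theta'}$, so it is controlled by Step 1. This proves (7).

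*Step 4: choosing $\tau$.* Take a union bound over both signs and over $\tau=c2^{-j}$, $0\le j\le\lceil\log_2n\rceil$. With probability at least $1-\alpha$, for all these $\tau$,
$$\Big|\Gamma_\eta-\frac{\eta v}n\Big|\le C\tau\langle Pg_\theta^2\rangle+\frac{\Lambda(C_3\tau\eta)+CL}{\tau n}.$$
Given $\lambda>0$, let
$$\tau^*=\min\Big\{c,\ \frac{\lambda}{C_3\eta},\ \sqrt{\frac{L}{n\langle Pg_\theta^2\rangle}}\Big\}.$$
If $\tau^*\ge c/n$, use a grid point in $(\tau^*/2,\tau^*]$ and the fact that $\Lambda(\lambda)/\lambda$ is nondecreasing. If $\tau^*<c/n$, the left side is at most $2b+b^2\le CL/(\tau^*n)$. In both cases the left side is at most
$$C\Big(\frac{\eta(\Lambda(\lambda)+L)}{\lambda n}+\sqrt{\frac{\langle Pg_\theta^2\rangle L}n}+\frac Ln\Big).$$
Taking the infimum over $\lambda$ gives (4). ∎

### Proof of Theorem 3

Write $\eta^*=\eta_{\rm crit}(u)$. By continuity and Jensen's inequality, $Pe^{-\eta g_\theta}\le e^{u/n}\le1+2u/n$ for all $\eta\le\eta^*$. Since $e^{-a}\ge1-a+ca^2$ on $[-b,b]$,
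$$\eta^2Pg_\theta^2\le C\big(\eta\Delta(\theta)+u/n\big)\qquad\text{for all }\eta\le\eta^*.\tag{8}$$

*Part (a).* With probability at least $1-\alpha/2$, inequality (4) holds for all $\eta\in\mathcal G$. Apply (8) at $\eta^*$ and the arithmetic-geometric mean inequality. For every $\eta\in\mathcal G$, the last two terms of (4) then contribute at most $\epsilon\Delta_\eta/3+R$, where $R=C(L+u)/(\epsilon\eta^*n)$.

Let $W_\eta$ be the criterion of Algorithm 1 plus $P_n\ln q$. Using both sides of (4),
$$(1-\epsilon/3)\Delta_{\hat\eta}-R\le W_{\hat\eta}\le W_\eta\le(1+\epsilon/3)\Delta_\eta+2C_0\mathrm{ERR}_\eta(L)+R .$$
Rearranging gives (a).

*Part (b).* Let $\eta\le\eta^*/2$ and $X=e^{-\eta g_\theta}$. Since $PX^2\le1+2u/n$,
$$P(1-X)^2\le2(1-PX)+2u/n .$$
Combine this with $-\ln X\le1-X+C(1-X)^2$ and $\ln PX\le PX-1$. This gives the first inequality below. The second follows from (8) and $e^a\le1+a+Ca^2$ on $[-b,b]$:
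$$\ln Pe^{-\eta g_\theta}\le-2c_1\eta\Delta(\theta)+\frac un,\qquad \ln Pe^{\eta g_\theta}\le C_1\eta\Delta(\theta)+\frac{Cu}n .\tag{9}$$

Put $I=\int e^{-\eta nP_ng_\theta}d\Pi$. By (9),
$$\mathbf E\int e^{c_1\eta n\Delta(\theta)-\eta nP_ng_\theta}\,d\Pi\le e^uJ(c_1\eta n).$$
By Cauchy–Schwarz,
$$J(C_1\eta n)^2\le I\int e^{\eta nP_ng_\theta-2C_1\eta n\Delta(\theta)}\,d\Pi,$$
and the last integral has expectation at most $e^{Cu}J(C_1\eta n)$. Applying Markov's inequality twice,
$$c_1\eta n\Delta_\eta\le\Phi[c_1\eta n\Delta(\theta)]\preceq\mathrm{COMP}_n(\eta)+Cu.\tag{10}$$

Next, $\xi_{\theta\theta'}\le(2+b)D_{\theta\theta'}+\langle D_{\theta\theta'}\rangle$ and $d_{\theta\theta'}^2\le2g_\theta^2+2g_{\theta'}^2$. Take $\lambda=c\eta^2$ with $c$ small. Lemma 2 and (8) give
$$\Lambda_\eta(\lambda)\le2\Phi[(2+b)\lambda D_{\theta\theta'}]\preceq4\Phi[C\lambda nPg_\theta^2]\le4\Phi[c_1\eta n\Delta(\theta)]+Cu .$$
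Combine this with (10) and take a union bound. With probability at least $1-\alpha/2$, for all $\eta\in\mathcal G$ with $\eta\le\eta^*/2$,
$$\Delta_\eta+\mathrm{ERR}_\eta(L)\le C\,\frac{\mathrm{COMP}_n(\eta)+u+L}{\eta n}.$$
Part (a) with $\epsilon=1$ now gives the first inequality of (b).

For the second, Jensen's inequality and (9) give
$$\eta\,\mathrm{RED}_n(\eta)\ge-\ln\mathbf EI\ge-\ln J(2c_1\eta n)-u,$$
$$\mathrm{COMP}_n(\eta)\le-\ln J(C_1\eta n)\le-\frac{C_1}{2c_1}\ln J(2c_1\eta n).$$
Hence $\mathrm{COMP}_n(\eta)\le C(\eta\,\mathrm{RED}_n(\eta)+u)$. ∎

### Towards Lemma 1

The following inequality allows an arbitrary data-dependent "prior" density $w$.

**Theorem 4. [Order-Free Zhang Inequality]** *Let $(T,\pi)$ be a $\sigma$-finite measure space. Let $(S^t)_{t\in T}$ be a jointly measurable family of random samples on one probability space, where $S^t$ has density $F_t$ with respect to the law of $S$. Let $w\ge0$ and $M>0$, assume that $F$, $w$ and $M$ are jointly measurable, and put*
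$$N=\int w(t,S^t)\,\pi(dt).$$
*If $\mathbf E[N\mid S^s]\le M(s,S^s)$ almost surely for every $s$, then*
$$\mathbf E\int\frac{F_s(S)\,w(s,S)}{M(s,S)}\,\pi(ds)\le1 .$$

*Proof.* By a change of measure and the conditional Jensen inequality, with the convention $0\cdot\infty=0$,
$$\mathbf E\,\frac{F_s(S)w(s,S)}{M(s,S)}=\mathbf E\,\frac{w(s,S^s)}{M(s,S^s)}\le\mathbf E\Big[w(s,S^s)\,\mathbf E[N^{-1}\mid S^s]\Big]=\mathbf E\,\frac{w(s,S^s)}N .$$
Now integrate over $s$. ∎

If $\pi$ is a prior and $w=M=1$, this is the exponential inequality behind Zhang (2006) and Theorem 3 of G12. We take $w$ to be the posterior density.

### Proof of Lemma 1

*The coupling.* Let $X_i,Y_i\sim P$ and let $U_i$ be uniform on $[-1,1]$, all independent. Define $S^t=(Z_1^t,\dots,Z_n^t)$ by
$$Z_i^t=\begin{cases}X_i&\text{if }U_i>h_t(X_i)-h_t(Y_i),\\ Y_i&\text{otherwise.}\end{cases}$$
Then $Z_i^t$ has $P$-density $f_t=1+Ph_t-h_t\in[1/2,3/2]$, and $F_t(S)=\prod_if_t(Z_i)$. Since $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$,
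$$\ln F_s(S)\ge n(P-P_n)h_s-nP_n(h_s-Ph_s)^2.\tag{11}$$

Consider the event that $s$ selects a point $z$ from the $i$-th pair while $t$ selects the other point $z'$. For each of the two orderings of the pair, this requires $U_i$ to lie in an interval of length $x_+(z,z')$. The event therefore has measure $x_+(z,z')P(dz)P(dz')$.

Hence, given $S^s=S$, the coordinates of $S^t$ are independent. The $i$-th moves to $z'$ with $P$-density $x_+(Z_i,z')/f_s(Z_i)$, and otherwise stays at $Z_i$.

*The effect of the moves.* Put $\Sigma=\sum_iy(Z_i,Z_i^t)$. Since $|x|\le1$, $|y|\le6b$ and $f_s\ge1/2$,
$$\frac{x_+(e^y-1)}{f_s}\le x_+(e^y-1)+2|1-f_s|\,|x|\,|e^y-1|\le x_+y+C|x|y^2+(1-f_s)^2 .$$
Therefore
$$\mathbf E[e^\Sigma\mid S^s=S]=\prod_{i=1}^n\Big(1+\int\frac{x_+(e^y-1)}{f_s}(Z_i,z')\,P(dz')\Big)\le e^{A+nP_n(h_s-Ph_s)^2}.\tag{12}$$

*Bounding $N$.* Let $B$ be a set of positive mass. Restrict the integral defining $w(t,S^t)$ to $B$, and then apply Jensen's inequality over $t'$:
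$$w(t,S^t)\le\frac{w(t,S)}{\langle1_B\rangle\,\langle e^{-\Sigma}\mid t'\in B\rangle}\le\frac{w(t,S)}{\langle1_B\rangle}\,\langle e^\Sigma\mid t'\in B\rangle .$$
Use $B=T$ for $t\in B_0$, and $B=B_j$ for $t\in B_j$ with $j\ge1$. The partition is fixed once we condition on $S^s=S$.

Let $M(s,S)=\mathbf E[N\mid S^s=S]$, computed from the transition rule above. It is measurable and does not depend on the partition. Integrating over $t$ and using (12),
$$M(s,S)\le e^{nP_n(h_s-Ph_s)^2}R_s,$$
where $R_s$ is the expression in large parentheses in (6) with $s$ held fixed.

Put $\mathcal E=\langle F_s(S)/M(s,S)\rangle$. By Theorem 4, $\mathbf E\,\mathcal E\le1$. By (11), $\mathcal E\ge\langle e^{H_s}/R_s\rangle$. Cauchy–Schwarz now gives $\langle e^{H_s/2}\rangle^2\le\mathcal E\,\langle R_s\rangle$, which is (6). The last claim of the lemma is the case $B_0=T$. ∎

## A Additional Proofs

### Proof of Lemma 2

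This is a standard argument from differential privacy. Draw $S$, and then draw $t$ from the posterior. The joint density with respect to $P^n\otimes\pi$ is $w(t,S)$. It changes by a factor of at most $e^{6b}$ when one outcome is replaced.

Hence the conditional $P$-density of $Z_i$ given $t,Z_1,\dots,Z_{i-1}$ lies in $[e^{-6b},e^{6b}]$. On $[0,1]$ we have $e^{-\varphi}\le1-\varphi/2$ and $e^\varphi\le1+2\varphi$. So the conditional means of $e^{-\varphi_t(Z_i)}$ and $e^{\varphi_t(Z_i)}$ are at most $e^{-c_0P\varphi_t}$ and $e^{CP\varphi_t}$ respectively. Iterating over $i$ gives the two exponential inequalities.

The next claim follows from Jensen's inequality. The last two follow from Cauchy–Schwarz, after applying the exponential inequalities to $2\varphi_t/c_0$ and $2\varphi_t$ respectively. ∎

### Proof of the Corollaries

For Corollary 1, let $B=\{\theta:\Delta(\theta)\le\epsilon/4\}$. Nonnegativity of $\mathrm{KL}(\Pi_\eta\|\Pi)$ and Jensen's inequality give
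$$\langle P_ng_\theta\rangle\le-\frac1{\eta n}\ln\int e^{-\eta nP_ng_\theta}d\Pi\le\int P_ng_\theta\,\Pi(d\theta\mid B)+\frac{\ln(1/\Pi(B))}{\eta n}.$$
The right side converges almost surely to a limit of at most $\epsilon/4$. Apply Theorem 1 with $r=c\epsilon/\eta$ and $\alpha=eK\delta^{c\epsilon/\eta}$, which we may assume is below $1$. For small $c$, the bound (3) is at most $\epsilon/2+o(1)$. Since $\Delta_\eta=\langle P_ng_\theta\rangle+\Gamma_\eta$, the claim follows.

For Corollary 2, note that $v_\eta\le\langle nP_ng_\theta^2\rangle$. By Lemma 2 and (8), with probability at least $1-\alpha$,
$$v_\eta\le C\big(n\Delta_\eta/\eta_{\rm crit}(0)+L\big)\qquad\text{for all }\eta\in\mathcal G.$$
So $\mathrm{ERR}_{\eta^\circ}(L)=o_P(\Delta_{\eta^\circ})$. Now use Theorem 3(a) with $u=0$ and $\epsilon$ arbitrarily small. ∎

### Proof of (5)

Under a $\nu$-strongly log-concave measure, every 1-Lipschitz function is sub-Gaussian around its mean with variance proxy $1/\nu$ (Ledoux, 2001). So 1-Lipschitz functions of the vector $(d_{\theta\theta'}(Z_i))_i\in[-b,b]^n$ have variance proxy $\omega^2$.

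The functions $X_1=\sqrt{D_{\theta\theta'}}$ and $X_2=\sqrt n\,P_nd_{\theta\theta'}$ are 1-Lipschitz in this vector, and $\langle X_2\rangle=0$. The function $X_3=(nP_n|d_{\theta\theta'}|^3)^{1/2}$ is $\frac32\sqrt b$-Lipschitz. Writing $\bar X_j=X_j-\langle X_j\rangle$,
$$\xi_{\theta\theta'}\le2\sqrt{2v_\eta}\,|\bar X_1|+\bar X_1^2+\omega^2+\bar X_2^2+2\eta\bar X_3^2+2\eta\langle X_3^2\rangle .$$
For $\lambda\le c/\omega^2$, Hölder's inequality then gives
$$\Lambda_\eta(\lambda)\le C\big(1+\lambda^2\omega^2v_\eta+\lambda\eta\langle X_3^2\rangle\big).$$
Optimizing over this range of $\lambda$, and using $L\ge1$, proves (5). ∎

### Proof of Proposition 1

The construction is a random energy model (Derrida, 1981), in the spirit of Grünwald and Langford (2007). Let $Y$ be binomial$(n,1/2)$, and put
$$k=\lfloor(1/2-2\epsilon)n\rfloor,\qquad m=\lceil1/\Pr(Y\le k)\rceil .$$
Let $P$ be uniform on $\{0,1\}^m$. Take $\ell_0\equiv1/2-\epsilon$ with prior mass $1/2$. For $1\le j\le m$, take $\ell_j(z)=z_j$ with prior mass $1/(2m)$.

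Then $q=p_0$ and $\Delta(j)=\epsilon$. Also $Pe^{-\eta g_j}=e^{-\eta\epsilon}\cosh(\eta/2)\le1$ for $\eta\le8\epsilon$. The total losses $Y_j=nP_n\ell_j$ are independent copies of $Y$.

Put $\rho=(1+4\epsilon)/(1-4\epsilon)$, so that $\rho\le3/2$ and $\ln\rho\le9\epsilon$. The ratio $\Pr(Y=i+1)/\Pr(Y=i)=(n-i)/(i+1)$ decreases in $i$, and tends to $\rho$ for $i=k+O(1)$. So, for each fixed integer $a\ge0$,
$$m\Pr(Y\le k-a)\to\rho^{-a},\qquad m\Pr(Y=k)\to1-1/\rho\le1/3 .$$

Take $a=\lceil\ln(3/\delta)\rceil$. With probability tending to $e^{-1}\rho^{-a}$, one index $j^*$ has $Y_{j^*}\le k-a$ and all others have $Y_j>k$. Given this event,
$$\mathbf E\sum_{j\ne j^*}e^{k-Y_j}\le\Big(\frac13+o(1)\Big)\sum_{i\ge1}(2/e)^i\le1 .$$
The sum is therefore at most $2$ with conditional probability at least $1/2$.

Moreover, $\ln m\le(16\epsilon^2+o(1))n\le(0.8\epsilon+o(1))n$. So the posterior odds of $0$ against $j^*$ are at most $me^{-\epsilon n}\to0$. For large $n$, the mass outside $j^*$ is thus at most $3e^{-a}\le\delta$ on an event of probability at least $\rho^{-a}/6\ge\delta^{9\epsilon}/20$.

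On this event, $(P-P_n)g_{j^*}\ge2\epsilon$. The only negative contributions to $\Gamma_1$ come from indices with $Y_j>n/2$, and these have total mass at most $me^{-2\epsilon n}\to0$. Hence $\Gamma_1\ge\epsilon(1-\delta)$ for large $n$. This proves (a).

For (b), use the same event with $\delta=\epsilon/4$. Its probability is at least $(\epsilon/4)^{9\epsilon}/20\ge1/150$. On it, the criterion at $\eta=1$ is at most $Y_{j^*}/n+2\delta=Y_{j^*}/n+\epsilon/2$.

The index $j^*$ minimizes the empirical loss, and $\ell_0\ge Y_{j^*}/n+\epsilon$. So every posterior with mass above $1/2$ on $0$ has a strictly larger criterion. The selected posterior therefore has excess risk at least $\epsilon/2$. ∎
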